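# The Sharp Threshold for Support Set Reconstruction in Noisy Compressed Sensing With Joint Sparsity Model–2

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how many measurement vectors are needed to find the common support set of $S$ jointly $K$ sparse vectors in $\mathbb R^N$, each observed through its own $M\times N$ Gaussian matrix in Gaussian noise. The nonzero coefficients are arbitrary, subject only to a minimum signal to noise ratio $\rho$. The answer is governed by
$$S^\star=\max_{1\le \ell\le K}\frac{2\ell\log(N/\ell)}{\ell+(M-K)\log(1+\ell\rho)}.$$
For fixed $\rho$ and $M-K\to\infty$, the minimax failure probability tends to zero if $S\ge(1+\varepsilon)S^\star$ and to one if $S\le(1-\varepsilon)S^\star$. This holds for every sublinear sparsity, and for linear sparsity whenever $S^\star\to\infty$. For all $N\ge2K$, $M>K$ and $\rho>0$, we also determine the required $S$ up to an absolute constant factor. At $M=K+1$ and fixed $\rho$ it is of order $\log N$, whereas the sufficient condition of Park, Yu and Lee asks for order $K\log(N/K)$. If $M\le K$, no number of vectors suffices.

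*Index Terms*—compressed sensing, joint sparsity model–2, sharp threshold, strong converse, support set reconstruction.

## I. INTRODUCTION

Compressed sensing (CS) [1] acquires a $K$ sparse vector $\mathbf x\in\mathbb R^N$ through $M$ noisy linear measurements $\mathbf y=\mathbf F\mathbf x+\mathbf n$. This is the *single measurement vector model* (SMV). Least squares estimates the nonzero coefficients once their positions are available, so the central task is to find these positions, which form the support set.

### A. Information-theoretic Works for SMV

Wainwright [2] and Akçakaya and Tarokh [3] bounded the number of measurements that this task requires. Wang *et al.* [4] strengthened the necessary conditions, and Rahnama Rad [5] matched their order in many regimes by analyzing exhaustive least squares. Exact constants were obtained by Jin *et al.* [6] for fixed $K$, and by Scarlett and Cevher [7] under several probabilistic models.

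### B. Information-theoretic Works for MMV and JSM-2

Suppose that $S$ vectors share a support set. In the *multiple measurement vectors model* (MMV) they also share a sensing matrix. Tang and Nehorai [8] bounded the failure probability in this model, and Jin and Rao [9] found its exact threshold for fixed $K$ and $S$. In *joint sparsity model-2* (JSM-2) of Baron *et al.* [10], the matrices are independent:
$$\mathbf y^s=\mathbf F^s\mathbf x^s+\mathbf n^s,\qquad s=1,\dots,S.\tag{1}$$

Reeves and Gastpar [11] studied approximate reconstruction in (1) with random coefficients. Park, Yu and Lee [12] studied exact reconstruction with arbitrary coefficients of minimum signal to noise ratio (SNR) $\rho$. They proved that
$$S(M-K)>\upsilon K\log(N/K)\tag{2}$$
is sufficient, where $\upsilon$ depends on $\rho$ and $N/K$ is replaced by $eN/K$ for linear sparsity. Their necessary condition is
$$SM\log(1+K\rho)\ge 2K\log(N/K)-2\log2.\tag{3}$$

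Ramesh *et al.* [13], [14] later treated $M<K$ as well. If all magnitudes lie in $[x_{\min},x_{\max}]$ and $M\ge2\log(N/p)$, they achieve failure probability $p$ with
$$S=O\!\left(\frac{x_{\max}^4}{x_{\min}^4}\max(a,a^2)\log\frac Np\right),\qquad a=\frac{K+\sigma^2/x_{\max}^2}{M},\tag{4}$$
where $\sigma^2$ is the noise variance and the matrix entries have unit variance.

### C. Motivation of This Paper

Conditions (2) and (3) can be far apart. If $K=N^{1/2}$, $M-K=N^{1/4}$ and $\rho$ is fixed, they place the required $S$ between a constant and order $N^{1/4}\log N$. Condition (4) gives order $\log N$, but only for a bounded dynamic range and without an exact constant. We seek the exact requirement for the unrestricted signals of [12]. In this example it turns out to be $(3/2+o(1))\log N$.

### D. Contributions of This Paper

First, Theorems 1 and 3 show that $S^\star$ is a sharp threshold. This improves both (2) and (3) and closes the gap between them, including the constant.

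Second, Theorems 2 and 4 cover all finite parameters with $N\ge2K$. For $M>K$, the least $S$ that gives failure probability at most $1/10$ is within an absolute constant factor of
$$\max\left\{1,\ \frac{S^\star}{\min\{1,(M-K)\rho\}^2}\right\}.$$
For $M\le K$, there is no such $S$.

The decoder of [12] examines least squares residuals. Ours also examines the fitted coefficients, and this produces the term $\ell$ in the denominator of $S^\star$.

## II. NOTATIONS, SYSTEM MODEL AND A TOURNAMENT DECODER

### A. Notations

Logarithms are natural, norms are Euclidean, and $a_+=\max(a,0)$. A set in a subscript selects entries of a vector or columns of a matrix. We write $\mathbf F^+=(\mathbf F^T\mathbf F)^{-1}\mathbf F^T$ and $\mathbf Q(\mathbf F)=\mathbf I-\mathbf F\mathbf F^+$, with $\mathbf Q=\mathbf I$ for an empty matrix. A matrix or vector is *standard* if its entries are i.i.d. $N(0,1)$. The Wishart law $W_p(k)$ is the law of $\mathbf G^T\mathbf G$ for a standard $k\times p$ matrix $\mathbf G$.

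### B. System Model – JSM-2

Let $N\ge2K$ and scale the noise variance to one. In (1), all $\mathbf F^s$ and $\mathbf n^s$ are standard and independent. The signals are *admissible* if they have a common support set $\mathcal I$ of size $K$ and $x^s(i)^2\ge\rho$ for all $s$ and all $i\in\mathcal I$. A decoder knows $K$, $\rho$ and all $(\mathbf y^s,\mathbf F^s)$. The minimax failure probability is
$$p^*=\inf_{\text{decoders}}\ \sup_{\text{admissible signals}}\mathbb P\{\hat{\mathcal I}\ne\mathcal I\},$$
where the probability is over the matrices and the noise.

Put $r=M-K$. Unless stated otherwise, $r\ge1$. Define
$$D_\ell=\ell+r\log(1+\ell\rho),\qquad S^\star=\max_{1\le\ell\le K}\frac{2\ell\log(N/\ell)}{D_\ell},\qquad\gamma=\min(1,r\rho).\tag{5}$$
The sharp results concern sequences with $N\to\infty$ such that, for a constant $\rho_0>0$,
$$\rho\ge\rho_0,\qquad r\rho\to\infty,\qquad\max(S^\star,N/K)\to\infty.\tag{6}$$
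This includes $M=K+1$ when $\rho\to\infty$. Asymptotic estimates below are uniform in the signals and in $\ell$, and inequalities derived under (6) are meant for large $N$.

Under (6),
$$D_\ell\to\infty,\qquad\sqrt{\ell r}=o(D_\ell),\qquad r=o(\ell)\ \text{ whenever } D_\ell=O(\ell).\tag{7}$$
The first claim holds because $\max(r,\rho)\to\infty$. For the second, pass to a subsequence. If $\ell\rho\to\infty$, use $D_\ell\ge2\sqrt{\ell r\log(1+\ell\rho)}$. If $\ell\rho$ is bounded, then $\ell$ is bounded, $r\to\infty$ and $D_\ell\ge r\log(1+\rho_0)$. The third claim follows from the second.

### C. Tournament Decoder Analysis

The decoder compares every pair of $K$-subsets of $\{1,\dots,N\}$ and names at most one winner per pair. It outputs the set that beats all others, if there is one. Pairwise comparison after removing the shared columns was used for SMV by Gao *et al.* [15].

For a pair $\mathcal J,\mathcal J'$, let $\mathcal B=\mathcal J\cap\mathcal J'$. Call $\ell=K-|\mathcal B|$ their *distance*, and set
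$$m=r+\ell,\qquad\mathbf z^s=\mathbf Q(\mathbf F^s_{\mathcal B})\mathbf y^s,\qquad R^s_{\mathcal J}=\|\mathbf Q(\mathbf F^s_{\mathcal J})\mathbf y^s\|^2,\qquad\hat{\mathbf x}^{s,\mathcal J}=(\mathbf F^s_{\mathcal J})^+\mathbf y^s.$$
The vector $\mathbf z^s$ lies in a space of dimension $m$, and $\hat{\mathbf x}^{s,\mathcal J}$ is indexed by $\mathcal J$. The number of sets at distance $\ell$ from $\mathcal I$ is
$$\binom K\ell\binom{N-K}\ell\le\binom N{2\ell}\le(N/\ell)^{3\ell}.\tag{8}$$

We use three comparison rules. The first gives the correct order for all parameters. It combines least squares, analyzed as in [5], with a projected and normalized form of the correlation statistic of [10], [13].

***Definition 1*** (Rule 1): If $r\log(1+\ell\rho)\ge8\ell$, the set with the smaller $\sum_sR^s_{\mathcal J}$ wins. Otherwise, the set with the larger $\sum_sA^s_{\mathcal J}$ wins, where $A^s_{\mathcal J}=\|(\mathbf F^s_{\mathcal J\setminus\mathcal B})^T\mathbf z^s\|^2/\|\mathbf z^s\|^2$.

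***Lemma 1***: Under Rule 1, $\mathcal I$ fails to beat a given set at distance $\ell$ with probability at most $\exp(-S\gamma^2D_\ell/1296)$.

*Proof*: See Appendix A.

The other two rules give the exact constant. Fix $0<\varepsilon\le1$ and let $\eta=\varepsilon/20$.

***Definition 2*** (Rule 2): The set $\mathcal J$ *passes* at $s$ if
$$R^s_{\mathcal J}\le\frac rm(1+\ell\rho)^{\eta-1}\|\mathbf z^s\|^2\tag{9}$$
and, in the case $\ell\ge\eta D_\ell$, also
$$\|\mathbf z^s\|^2-R^s_{\mathcal J}\ge(1-\eta)\,\ell\,\|\hat{\mathbf x}^{s,\mathcal J}_{\mathcal J\setminus\mathcal B}\|^2.\tag{10}$$
The set that passes more often wins.

Test (10) matters when $r$ is small compared with $\ell$. Wrong columns then fit most of $\mathbf z^s$, but they need large coefficients to do so.

***Lemma 2***: Assume (6) and $S\ge(1+\varepsilon)S^\star$. There is a constant $\delta=\delta(\varepsilon,\rho_0)\in(0,1)$ with the following property. For each $\ell$, let $\mathcal H_\ell$ be a nonrandom family of at most $e^{\delta SD_\ell}$ subsets of $\mathcal I$ of size $\ell$. With probability $1-o(1)$, $\mathcal I$ beats under Rule 2 every $\mathcal J$ with $\mathcal I\setminus\mathcal J\in\bigcup_\ell\mathcal H_\ell$.

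*Proof*: See Appendix A.

Call $\ell$ *critical* if $\binom K\ell>e^{\delta SD_\ell}$. At such distances Lemma 2 cannot cover all competitors. The third rule uses the fact that wrong columns also disturb the fitted coefficients on $\mathcal B$. We detect this disturbance with a superharmonic function, an idea borrowed from Stein's work on shrinkage estimation [16].

***Definition 3*** (Rule 3): Let $\mathbf u^s=\hat{\mathbf x}^{s,\mathcal J}_{\mathcal B}$ and $\mathbf v^s=\hat{\mathbf x}^{s,\mathcal J'}_{\mathcal B}$. Let $t_s$ be the largest integer power of $1.1$ not exceeding $\|\mathbf u^s-\mathbf v^s\|^2/|\mathcal B|$. For each $8$-subset $\mathcal T$ of $\{1,\dots,S\}$, define
$$\Phi_{\mathcal T}=\sum_{i\in\mathcal B}\log\frac{1+\sum_{s\in\mathcal T}v^s(i)^2/t_s}{1+\sum_{s\in\mathcal T}u^s(i)^2/t_s}.\tag{11}$$
The subset $\mathcal T$ votes for $\mathcal J$ if $\Phi_{\mathcal T}>\ell S^2$, and for $\mathcal J'$ if $\Phi_{\mathcal T}<-\ell S^2$. Put $\kappa=10^{-6}$. If exactly one of the two sets receives at least $\kappa\binom S8$ votes, it wins. Otherwise Rule 2 decides.

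***Lemma 3***: Assume (6) and $S\ge(1+\varepsilon)S^\star$. For each critical $\ell$ there is a family $\mathcal H_\ell$ of at most $e^{\delta SD_\ell}$ subsets of $\mathcal I$ of size $\ell$, determined by the signals, such that the following holds with probability $1-o(1)$. In every comparison of $\mathcal I$ with a set $\mathcal J$ at a critical distance $\ell$:

1. $\mathcal J$ receives fewer than $\kappa\binom S8$ votes;
2. if $\mathcal I\setminus\mathcal J\notin\mathcal H_\ell$, then $\mathcal I$ receives at least $\kappa\binom S8$ votes.

*Proof*: See Appendix A.

## III. MAIN RESULTS

### A. Sufficient Conditions on S

**Theorem 1**: Assume (6) and fix $\varepsilon>0$. If $S\ge(1+\varepsilon)S^\star$, then $p^*\to0$.

*Proof*: We may assume $\varepsilon\le1$. Use Rule 3 at critical distances and Rule 2 at the others. For critical $\ell$, take $\mathcal H_\ell$ from Lemma 3. For other $\ell$, let $\mathcal H_\ell$ contain all $\ell$-subsets of $\mathcal I$. These families enter only the analysis.

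With probability $1-o(1)$, the conclusions of Lemmas 2 and 3 both hold. Consider $\mathcal J$ at distance $\ell$ from $\mathcal I$. If $\mathcal I\setminus\mathcal J\notin\mathcal H_\ell$, then $\ell$ is critical and $\mathcal I$ wins the vote. If $\mathcal I\setminus\mathcal J\in\mathcal H_\ell$, then $\mathcal J$ cannot win a vote, and $\mathcal I$ wins under Rule 2. Hence the decoder outputs $\mathcal I$. ∎

**Theorem 2**: For all $N\ge2K$, $M>K$, $\rho>0$ and $t>0$, if $S\ge648(t+4)\gamma^{-2}S^\star$, then $p^*\le N^{-t}$.

*Proof*: Use Rule 1. By (5), the bound in Lemma 1 is at most $(N/\ell)^{-(t+4)\ell}$. Concavity of $\ell\log(N/\ell)$ gives $(N/\ell)^\ell\ge N$ for integers $1\le\ell\le N/2$. By (8),
$$p^*\le\sum_{\ell=1}^K(N/\ell)^{-(t+1)\ell}\le KN^{-t-1}\le N^{-t}.\qquad∎$$

### B. Discussions on the Threshold

The maximum in (5) has two simple asymptotic forms.

***Corollary 1***: Let $\rho$ be fixed and $r\to\infty$.

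(i) If $r\log r=o(K)$, then $S^\star\sim2\log\dfrac N{r\log r}$.

(ii) If $K=O(r\log r)$ and $K=o(N)$, then $S^\star\sim\dfrac{2K\log(N/K)}{K+r\log(1+K\rho)}$.

In both cases (6) holds.

*Proof*: (i) Put $u=r\log r$, so $N/u\to\infty$. For fixed $a$, the term $\ell=\lceil au\rceil$ in (5) is asymptotic to $\frac{2a}{a+1}\log(N/u)$. Letting $a$ grow gives the lower bound.

Every term is at most $2\log(N/u)+2\ell\log(u/\ell)/D_\ell$, and the last summand is bounded above. For $\ell\le\sqrt r$, this follows from $D_\ell\ge r\log(1+\rho)$. For $\ell>\sqrt r$, it follows from $D_\ell\ge u/3$ and $\ell\log(u/\ell)\le u/e$.

(ii) The term $\ell=K$ gives the lower bound. Since $\ell/D_\ell$ increases with $\ell$, every term is at most $2K\log(N/K)/D_K+2\ell\log(K/\ell)/D_\ell$. The assumption gives $D_K=O(r\log(1+K\rho))$, and hence $D_K/D_\ell=O(1+\log(K/\ell))$. The second summand is therefore $O(K/D_K)$, which is negligible because $N/K\to\infty$. ∎

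In case (i), the threshold does not depend on $K$ to first order. The surplus $M-K$ that is needed falls exponentially with $S$, while (2) guarantees only a decay like $1/S$.

### C. Necessary Conditions on S

Revealing part of the support set is a standard step in converse proofs [4], [7]. Here the revealed coefficients are also made large and left unknown, so that each uses up one measurement per vector.

Let $\pi$ be a law on $\{\mathbf x\in\mathbb R^\ell:\min_ix(i)^2\ge\rho\}$, and let $m=r+\ell$. In the *reduced problem*, $\mathcal L$ is a uniform $\ell$-subset of $N-K+\ell$ indices. One observes standard $m\times(N-K+\ell)$ matrices $\mathbf G^s$ and vectors $\mathbf z^s=\mathbf G^s_{\mathcal L}\mathbf x^s+\mathbf n^s$ for $s\le S$, with $\mathbf x^s$ i.i.d. from $\pi$. The task is to find $\mathcal L$. The number of hypotheses is
$$\mathcal N=\binom{N-K+\ell}\ell\ge\Big(1+\frac N{2\ell}\Big)^\ell\ge\max\{2,(N/\ell)^{\ell/2}\}.\tag{12}$$

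***Lemma 4***: For $r\ge0$ and $1\le\ell\le K$, $p^*$ is at least the smallest error probability in the reduced problem.

*Proof*: See Appendix B.

Let $\mathbf G$ be a standard $m\times\ell$ matrix, and let $p(\mathbf z|\mathbf G)$ be the conditional density of $\mathbf z=\mathbf G\mathbf x+\mathbf n$ with $\mathbf x\sim\pi$. For a density $q$ on $\mathbb R^m$, put $\imath=\log[p(\mathbf z|\mathbf G)/q(\mathbf z)]$.

***Lemma 5***: Each of the following holds for a suitable pair $(\pi,q)$, where $C$ is an absolute constant.

(a) $2\,\mathbb E\,\imath=m\log(1+\ell\rho)$ and $\mathbb E(2\imath-D_\ell)_+\le\ell\log(1+\ell\rho)+3\sqrt m$.

(b) If $\ell\rho\ge1$ and $0<\theta\le1/2$, then $\mathbb E(2\imath-D_\ell)_+\le C\big(\sqrt\theta\,\ell+\sqrt\ell+r\log(1/\theta)\big)$.

(c) If $\ell=1$, then $\mathbb E\,\imath\le4r^2\rho^2$.

*Proof*: See Appendix B.

**Theorem 3**: Assume (6) and fix $0<\varepsilon<1$. If $S\le(1-\varepsilon)S^\star$, then $p^*\to1$.

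*Proof*: Let $\ell$ attain the maximum in (5), and put $\Lambda=\ell\log(N/\ell)$. Then $SD_\ell\le2(1-\varepsilon)\Lambda$. Since $2\log(N/\ell)\ge\max\{S^\star,2\log(N/K)\}\to\infty$, we have $\Lambda\to\infty$, and (12) gives $\log\mathcal N\ge(1-o(1))\Lambda$.

We can arrange that $\mathbb E(2\imath-D_\ell)_+=o(D_\ell)$. Along subsequences with $\ell\rho\to\infty$, use Lemma 5(b) with $\theta=1/\log(\ell\rho)$. Along subsequences with $\ell\rho$ bounded, $\ell$ is bounded and $r\to\infty$, so Lemma 5(a) suffices.

We now use the threshold argument of Verdú and Han [18]. Let $\imath_s=\log[p(\mathbf z^s|\mathbf G^s_{\mathcal L})/q(\mathbf z^s)]$. Where $\sum_s\imath_s\le t$, the likelihood is at most $e^t\prod_sq(\mathbf z^s)$. The decision regions are disjoint, so any decoder for the reduced problem succeeds with probability at most
$$\mathbb P\Big\{\sum_s\imath_s>t\Big\}+e^t/\mathcal N.$$
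Take $t=(1-\varepsilon/2)\Lambda$. The second term vanishes. By Markov's inequality, the first is at most $S\,\mathbb E(2\imath-D_\ell)_+/(\varepsilon\Lambda)=o(1)$. Lemma 4 finishes the proof. ∎

**Theorem 4**: There is an absolute constant $c>0$ such that the following holds for all $N\ge2K$ and $\rho>0$.

(i) If $M>K$ and $p^*\le1/10$, then $S\ge c\gamma^{-2}S^\star$.

(ii) If $M\le K$, then $p^*\ge1-1/(N-K+1)$ for every $S$.

*Proof*: (i) In the reduced problem, the mutual information between $\mathcal L$ and the observations is at most $S\,\mathbb E\,\imath$. The binary entropy of $1/10$ is less than $\frac12\log2$. Lemma 4, Fano's inequality and (12) therefore give
$$S\,\mathbb E\,\imath\ge0.4\log\mathcal N\ge0.2\,\ell\log(N/\ell).$$
For every $\ell$ we can make $\mathbb E\,\imath$ at most an absolute multiple of $D_\ell$. Use Lemma 5(a) if $\ell\rho<1$, and Lemma 5(b) with $\theta=1/2$ otherwise. Thus $S\ge cS^\star$. If $r\rho<1$, Lemma 5(c) and $S^\star\le2\log N$ give $S\ge S^\star/(40\gamma^2)$.

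(ii) A decoder may discard measurements, so it suffices to treat $M=K$. Apply Lemma 4 with $\ell=m=1$. Let $x$ have a uniform sign, with $\log|x|$ uniform on $[T,2T]$. For fixed $g\ne0$ and $n$, the total variation distance between the laws of $gx+n$ and $x$ is $O(|\log|g||/T+|n|e^{-T})$. By dominated convergence, the observations become independent of $\mathcal L$ in total variation as $T\to\infty$. The best success probability then tends to $1/\mathcal N$. ∎

## IV. RELATIONS TO EXISTING INFORMATION THEORETIC RESULTS

### A. Relation to Noisy JSM-2 [12]

The table compares the required $S$ for fixed $\rho$ and $K=N^a$, where $0<b<a<1$.

| Measurements | Necessary by (3) | Sufficient by [12] | Necessary and sufficient here |
|---|---|---|---|
| $M=K+1$ | $\Theta(1)$ | $\Theta(N^a\log N)$ | $\Theta(\log N)$ |
| $M=K+N^b$ | $\Theta(1)$ | $\Theta(N^{a-b}\log N)$ | $(2-2b+o(1))\log N$ |
| $M=2K$ | $(1-a)/a+o(1)$ | $\Theta(\log N)$ | $2(1-a)/a+o(1)$ |

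In both cases of Corollary 1, condition (2) exceeds the threshold by an unbounded factor when $K\to\infty$. Condition (3) is asymptotically exact when $K=o(\min(M,N))$, and it is too weak by an unbounded factor when $M/K\to1$.

### B. Relation to Signals With Bounded Dynamic Range [14]

We always have $S^\star\le2\log N$. For fixed $\rho$ and every $M>K$, Theorem 2 therefore needs only $O(\log N)$ vectors. It involves neither the factor $(x_{\max}/x_{\min})^4$ of (4) nor a logarithmic lower bound on $M$.

The estimator of [14] is computationally efficient and also works for $M\le K$. Theorem 4(ii) shows that a restriction on the signals beyond a minimum magnitude is unavoidable in that range.

## V. CONCLUSIONS

For noisy JSM-2 with arbitrary coefficients above a minimum SNR, $S^\star$ is the sharp threshold for support set reconstruction under (6). Outside (6), including bounded $(M-K)\rho$ and vanishing SNR, we have determined the required number of vectors up to an absolute factor, but not its exact constant. Our decoders use exhaustive search, and we do not know whether a polynomial-time decoder attains the same threshold.

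## APPENDIX A
### PROOF OF LEMMAS 1, 2 AND 3

We use the following known facts.

***Tail bounds***: The Chernoff bound gives
$$\mathbb P\{\chi^2_k\le ak\}\le(ae^{1-a})^{k/2}\ \ (a\le1),\qquad\mathbb P\{\chi^2_k\ge ak\}\le(ae^{1-a})^{k/2}\ \ (a\ge1).\tag{13}$$
Let $Y$ be the squared length of the projection of a unit vector in $\mathbb R^{r+\ell}$ onto a uniform $r$-dimensional subspace. Then $\mathbb P\{Y\le ar/(r+\ell)\}\le a^{r/2}(1+r/\ell)^{\ell/2}$ for $a<1$ [19, Lemma 2.2].

***Wishart matrices*** [20, Sec. 3.2]: Let $\mathbf W\sim W_p(k)$ with $k\ge p$. For fixed $\mathbf c\ne0$, we have $\|\mathbf c\|^2/(\mathbf c^T\mathbf W^{-1}\mathbf c)\sim\chi^2_{k-p+1}$. Also, $\det\mathbf W$ is distributed as a product of independent variables $\chi^2_{k-p+1},\dots,\chi^2_k$.

***Dickey's representation*** [21]: Let $\mathbf F$ and $\mathbf E$ be independent standard matrices of sizes $M\times k$ and $M\times p$, with $k\le M$. On an enlarged probability space there is $\mathbf W\sim W_p(M-k+p)$ such that, given $\mathbf W$, the rows of $\mathbf F^+\mathbf E$ are i.i.d. $N(0,\mathbf W^{-1})$. Indeed, both constructions give a matrix $\mathbf T$ with density proportional to $\det(\mathbf I+\mathbf T^T\mathbf T)^{-(M+p)/2}$. We always construct such auxiliary variables independently for different $s$.

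The next lemma underlies Rule 3.

***Lemma 6***: Let $h(\mathbf a)=(1+\|\mathbf a\|^2)^{-1}$ on $\mathbb R^8$. Let $\mathbf w$ have independent $N(0,b_j)$ entries with $b_j\in[3/4,5/4]$. Let $\mathbf w'$ have mean zero and $\mathbb E\|\mathbf w'\|^2\le1/2$, with any dependence on $\mathbf w$. Then, for every $\mathbf a$,
$$\mathbb E\sqrt{h(\mathbf a+\mathbf w)/h(\mathbf a+\mathbf w')}\le e^{-h(\mathbf a)/8}.$$

*Proof*: Differentiation gives
$$\tfrac12\sum_jb_j\partial_j^2h=-h^2\sum_jb_j+4h^3\sum_jb_ja_j^2\le-6h^2+5h^2=-h^2.$$
By the heat equation and Jensen's inequality, $\phi(\tau)=\mathbb Eh(\mathbf a+\sqrt\tau\,\mathbf w)$ satisfies $\phi'\le-\phi^2$. Writing $h_0=h(\mathbf a)\le1$, we get $\phi(1)\le h_0/(1+h_0)$. Moreover, $\mathbb E[1/h(\mathbf a+\mathbf w')]\le1/h_0+1/2$. The product of these two bounds is at most $1-h_0/4$. The Cauchy–Schwarz inequality gives the claim. ∎

In the rest of this appendix, $\mathcal I$ is compared with $\mathcal J$, and
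$$\mathcal B=\mathcal I\cap\mathcal J,\qquad\mathcal L=\mathcal I\setminus\mathcal J,\qquad\mathcal L'=\mathcal J\setminus\mathcal I.$$
We omit $s$ when treating one measurement vector. Given $\mathbf F_{\mathcal B}$, identify the range of $\mathbf Q(\mathbf F_{\mathcal B})$ with $\mathbb R^m$. The projections $\mathbf G,\mathbf G',\tilde{\mathbf n}$ of $\mathbf F_{\mathcal L},\mathbf F_{\mathcal L'},\mathbf n$ are then independent and standard, and
$$\mathbf z=\mathbf G\mathbf x_{\mathcal L}+\tilde{\mathbf n},\qquad\hat{\mathbf x}^{\mathcal I}_{\mathcal L}=\mathbf G^+\mathbf z,\qquad\hat{\mathbf x}^{\mathcal J}_{\mathcal L'}=\mathbf G'^+\mathbf z,\qquad R_{\mathcal J}=\|\mathbf Q(\mathbf G')\mathbf z\|^2.\tag{14}$$

***Proof of Lemma 1***: Suppose first that $r\log(1+\ell\rho)\ge8\ell$. Put $\boldsymbol\mu=\mathbf Q(\mathbf G')\mathbf G\mathbf x_{\mathcal L}$. Since $R_{\mathcal I}\le\|\tilde{\mathbf n}\|^2$,
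$$R_{\mathcal I}-R_{\mathcal J}\le-\|\boldsymbol\mu\|^2-2\boldsymbol\mu^T\tilde{\mathbf n}+\|\mathbf G'\mathbf G'^+\tilde{\mathbf n}\|^2.$$
Given the matrices, the last term is $\chi^2_\ell$ and is independent of the middle term. Also $\|\boldsymbol\mu\|^2\sim\|\mathbf x_{\mathcal L}\|^2\chi^2_r$. Hence
$$\mathbb Ee^{(R_{\mathcal I}-R_{\mathcal J})/4}\le2^{\ell/2}(1+\ell\rho/4)^{-r/2}\le2^{\ell/2}(1+\ell\rho)^{-r/8}\le e^{-D_\ell/16}.$$

In the other case, $\ell\ge D_\ell/9$. The statistic $A_{\mathcal J}$ is $\chi^2_\ell$ and is independent of $A_{\mathcal I}$. Put $\nu=\|\mathbf x_{\mathcal L}\|^2/(1+\|\mathbf x_{\mathcal L}\|^2)$. Rotating $\mathbf x_{\mathcal L}$ onto the first axis and conditioning on $\mathbf z$ shows that
$$A_{\mathcal I}\sim\chi^2_{\ell-1}+\big(\sqrt\nu\,\chi_m+\sqrt{1-\nu}\,g\big)^2,$$
where $g\sim N(0,1)$ and the three variables are independent. For $0<\lambda\le1/2$, Gaussian integration gives
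$$\mathbb Ee^{\lambda(A_{\mathcal J}-A_{\mathcal I})/2}=(1-\lambda^2)^{-\ell/2}\Big(1-\frac{\lambda\nu}{1+\lambda}\Big)^{(m-1)/2}\le e^{\ell\lambda^2-\lambda(m-1)\nu/3}.$$
Now $m-1\ge\max(r,\ell)$ and $\nu\ge\frac12\min(1,\ell\rho)$, so $(m-1)\nu\ge\ell\gamma/2$. With $\lambda=\gamma/12$, the bound is at most $e^{-\ell\gamma^2/144}\le e^{-\gamma^2D_\ell/1296}$.

In both cases, multiply over $s$ and apply Markov's inequality. ∎

***Proof of Lemma 2***: The hypothesis on $S$ gives, for all $\ell\le K$,
$$SD_\ell\ge2(1+\varepsilon)\ell\log(N/\ell),\qquad SD_\ell\ge\omega\ell,\qquad\omega:=\max\{S,2\log(N/K)\}\to\infty.\tag{15}$$
In particular, $\sum_\ell e^{-cSD_\ell}\to0$ for each fixed $c>0$.

*Step 1: A wrong set rarely passes.* Write $\mathbf G'=\mathbf O\mathbf W^{1/2}$, where $\mathbf O$ is a uniform $m\times\ell$ matrix with orthonormal columns and $\mathbf W\sim W_\ell(m)$. The variables $\mathbf O$, $\mathbf W$ and $\mathbf z$ are independent. With $\mathbf c=\mathbf O^T\mathbf z$,
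$$R_{\mathcal J}=\|\mathbf z\|^2-\|\mathbf c\|^2,\qquad\frac{\|\mathbf z\|^2-R_{\mathcal J}}{\|\hat{\mathbf x}^{\mathcal J}_{\mathcal L'}\|^2}=\frac{\|\mathbf c\|^2}{\mathbf c^T\mathbf W^{-1}\mathbf c}.$$
Given $(\mathbf O,\mathbf z)$, the last ratio is $\chi^2_{r+1}$. The events (9) and (10) are therefore independent.

Since $\ell\log(1+r/\ell)\le\sqrt{\ell r}$, event (9) has probability at most $(1+\ell\rho)^{-(1-\eta)r/2}e^{\sqrt{\ell r}/2}$. By the Chernoff bound with parameter $(1-\eta)/2$, event (10) has probability at most $\eta^{-(r+1)/2}e^{-(1-\eta)^2\ell/2}$.

If $\ell\ge\eta D_\ell$, both tests apply and $r=o(\ell)$. Otherwise $r\log(1+\ell\rho)\ge(1-\eta)D_\ell$. In either case, (7) gives
$$\mathbb P\{\mathcal J\text{ passes at }s\}\le e^{-(1-3\eta)D_\ell/2}.\tag{16}$$

*Step 2: An event common to all comparisons.* By Dickey's representation, $\hat{\mathbf x}^{\mathcal I}-\mathbf x_{\mathcal I}=\mathbf F_{\mathcal I}^+\mathbf n=\mathbf g/\sqrt\xi$, where $\mathbf g\in\mathbb R^K$ is standard and $\xi\sim\chi^2_{r+1}$. Also $R_{\mathcal I}\sim\chi^2_r$. Call $s$ *regular* if
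$$R_{\mathcal I}\le r(1+\rho)^{\eta/2},\qquad\xi\ge r/\sqrt{r\rho},\qquad\|\mathbf g\|^2\le K(r\rho)^{1/4}.$$
By (6) and (13), this has probability $1-o(1)$. Markov's inequality shows that the fraction of irregular indices tends to zero in probability. For regular $s$,
$$\|\hat{\mathbf x}^{s,\mathcal I}-\mathbf x^s_{\mathcal I}\|^2\le K\rho\,(r\rho)^{-1/4}=o(K\rho).\tag{17}$$

*Step 3: The true set usually passes.* The variable $Z=\|\mathbf z\|^2/(1+\|\mathbf x_{\mathcal L}\|^2)$ is $\chi^2_m$. Call $s$ *bad for* $\mathcal L$ if $Z<m(1+\ell\rho)^{-\eta/2}$. When $\ell\ge\eta D_\ell$, call it bad also if $Z<(1-\eta/2)m$ or $\|\mathbf g_{\mathcal L}\|^2>2\ell$.

By (13) and $\rho\ge\rho_0$, the first event has probability at most $e^{-c'm\log(1+\ell\rho)}$, and each of the others at most $e^{-c'\ell}$, with $c'=c'(\eta,\rho_0)>0$. Thus the indices are bad independently, each with probability at most $3e^{-c_0D_\ell}$, where $c_0=c_0(\eta,\rho_0)>0$.

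Let $s$ be regular and not bad. The right side of (9) is at least $r(1+\ell\rho)^{\eta/2}$, so $\mathcal I$ satisfies (9). If $\ell\ge\eta D_\ell$, then $r=o(\ell)$, and (9) gives $R_{\mathcal I}=o(\|\mathbf z\|^2)$. In that case we also have
$$\|\mathbf z\|^2\ge(1-\eta/2)\ell\|\mathbf x_{\mathcal L}\|^2,\qquad\|\hat{\mathbf x}^{\mathcal I}_{\mathcal L}-\mathbf x_{\mathcal L}\|^2\le\frac{2\ell\rho}{\sqrt{r\rho}}=o(\|\mathbf x_{\mathcal L}\|^2).$$
These imply (10). Hence $\mathcal I$ passes at $s$.

*Step 4: Union bounds.* Set $\delta=\min(c_0\eta/4,\varepsilon/16)$. The probability that some $\mathcal L\in\mathcal H_\ell$ has at least $\eta S$ bad indices is at most
$$e^{\delta SD_\ell}\,2^S(3e^{-c_0D_\ell})^{\eta S}\le e^{-c_0\eta SD_\ell/2}.$$
Summing over $\ell$ and using Step 2, we find that with probability $1-o(1)$, $\mathcal I$ passes more than $(1-2\eta)S$ times in every comparison covered by the lemma.

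By (16), a given $\mathcal J$ passes at least $(1-2\eta)S$ times with probability at most
$$2^Se^{-(1-5\eta)SD_\ell/2}=\exp\{-SD_\ell(\tfrac12-\tfrac\varepsilon8-o(1))\}.$$
By (15), the number of $\mathcal J$ with $\mathcal L\in\mathcal H_\ell$ is at most
$$e^{\delta SD_\ell}(eN/\ell)^\ell\le\exp\{SD_\ell(\delta+\tfrac12-\tfrac\varepsilon4+o(1))\}.$$
The product is at most $e^{-\varepsilon SD_\ell/32}$, and its sum over $\ell$ vanishes. ∎

***Proof of Lemma 3***: Constants in this proof depend only on $\varepsilon$ and $\rho_0$.

*Step 1: Properties of critical distances.* If $\ell$ is critical, then $\ell\log(eK/\ell)>\delta SD_\ell$. By (15), $K/\ell\ge e^{\delta\omega-1}\to\infty$.

Choose a constant integer $k$ with $1+\log k/\log(1+\rho_0)\le k\delta/2$. For large $N$ we have $k\ell\le K$ and $2\log(N/(k\ell))\ge\log(eK/\ell)$. Applying (15) at $k\ell$ gives $D_{k\ell}>k\delta D_\ell$. On the other hand,
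$$D_{k\ell}\le k\ell+D_\ell+r\log k\le k\ell+k\delta D_\ell/2.$$
Hence $D_\ell\le2\ell/\delta$. Together with (7) and (15), this gives
$$S\ge\delta\omega/2\to\infty,\qquad m+1\le2\ell,\qquad\log(N/\ell)\le S/\delta,\qquad|\mathcal B|\ge K/2\ge\tfrac12\ell e^{\delta S-1}.\tag{18}$$
By (8), at most $e^{3S\ell/\delta}$ sets lie at distance $\ell$ from $\mathcal I$.

*Step 2: The family $\mathcal H_\ell$.* For $i,j\in\mathcal I$, say that $j$ *dominates* $i$ if $|x^s(i)|\le|x^s(j)|$ for at least $S/2$ indices $s$. Each element dominates itself, and in each pair one element dominates the other.

Put $n=\ell S^3$, and let $\mathcal W$ be the set of elements that dominate fewer than $n$ elements. Counting dominations within $\mathcal W$ gives $|\mathcal W|(|\mathcal W|+1)/2\le n|\mathcal W|$, so $|\mathcal W|\le2n$. With $\theta=\delta^2/2$, define
$$\mathcal H_\ell=\{\mathcal L\subset\mathcal I:\ |\mathcal L|=\ell,\ |\mathcal L\setminus\mathcal W|\le\theta\ell\}.$$
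By (18),
$$|\mathcal H_\ell|\le(2eS^3)^\ell\Big(\frac{eK}{\theta\ell}\Big)^{\theta\ell}\le e^{\ell(\delta S/2+O(\log S))}\le e^{\delta SD_\ell}.$$

Now let $\mathcal L\notin\mathcal H_\ell$. Call $i$ *small at* $s$ if $x^s(i)^2\le4\|\mathbf x^s_{\mathcal L}\|^2/(\theta\ell)$. The averages $S^{-1}\sum_sx^s(j)^2/\|\mathbf x^s_{\mathcal L}\|^2$ sum to one over $j\in\mathcal L$. Some $j\in\mathcal L\setminus\mathcal W$ therefore has average at most $1/(\theta\ell)$. This $j$ is small at $3S/4$ or more indices, so every element it dominates is small at $S/4$ or more indices. At least $n-\ell\ge n/2$ of these elements lie in $\mathcal B$.

Let $f_{\mathcal T}$ be the fraction of these elements of $\mathcal B$ that are small at every $s\in\mathcal T$. The average of $f_{\mathcal T}$ over $8$-subsets is at least $4^{-8}-o(1)\ge4\kappa$. Thus $f_{\mathcal T}\ge2\kappa$ for at least a fraction $2\kappa$ of the subsets. Call these subsets *rich*. For a rich $\mathcal T$, at least $\kappa n$ elements of $\mathcal B$ are small throughout $\mathcal T$.

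*Step 3: The law of the fitted coefficients.* Fix any $\mathcal J$ at distance $\ell$. Let $\mathbf u=\hat{\mathbf x}^{\mathcal I}_{\mathcal B}$, $\mathbf v=\hat{\mathbf x}^{\mathcal J}_{\mathcal B}$ and $\mathbf E=[\mathbf F_{\mathcal L}\ \mathbf F_{\mathcal L'}\ \mathbf n]$. The normal equations give
$$[\mathbf u-\mathbf x_{\mathcal B}\ \ \mathbf v-\mathbf x_{\mathcal B}]=\mathbf F_{\mathcal B}^+\mathbf E\,\mathbf C,\qquad\mathbf C=\begin{bmatrix}\mathbf x_{\mathcal L}-\hat{\mathbf x}^{\mathcal I}_{\mathcal L}&\mathbf x_{\mathcal L}\\ \mathbf 0&-\hat{\mathbf x}^{\mathcal J}_{\mathcal L'}\\1&1\end{bmatrix}.$$
By (14), $\mathbf C$ is a function of $(\mathbf G,\mathbf G',\tilde{\mathbf n})$, which is independent of $(\mathbf F_{\mathcal B},\mathbf F_{\mathcal B}^+\mathbf E)$. Apply Dickey's representation to $\mathbf F_{\mathcal B}^+\mathbf E$, with $p=2\ell+1$ and $\mathbf W\sim W_p(m+p)$. Put $\boldsymbol\Gamma=\mathbf C^T\mathbf W^{-1}\mathbf C$.

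Given $\boldsymbol\Gamma^1,\dots,\boldsymbol\Gamma^S$, the pairs $(u^s(i)-x^s(i),\,v^s(i)-x^s(i))$ are independent over $i\in\mathcal B$ and $s$, with law $N(0,\boldsymbol\Gamma^s)$. Denote the diagonal entries of $\boldsymbol\Gamma^s$ by $\alpha_s$ and $\beta_s$. The second column of $\mathbf C$ has norm at least $\|\mathbf x_{\mathcal L}\|$. The Wishart fact therefore gives $\beta_s\ge\|\mathbf x^s_{\mathcal L}\|^2/\zeta_s$, with independent $\zeta_s\sim\chi^2_{m+1}$.

*Step 4: Three likely events.* We show that each of the following fails with probability at most $e^{-4S\ell/\delta}$.

(E1) For all $s$, both $\|\mathbf u^s-\mathbf x^s_{\mathcal B}\|^2/(|\mathcal B|\alpha_s)$ and $\|\mathbf v^s-\mathbf x^s_{\mathcal B}\|^2/(|\mathcal B|\beta_s)$ lie in $[0.99,1.01]$.

By (13), this fails with probability at most $4Se^{-c|\mathcal B|}$, which is small enough by (18).

(E2) All but at most $\kappa S/20$ indices satisfy $\beta_s\ge\|\mathbf x^s_{\mathcal L}\|^2/(A\ell)$, where $A$ is a large constant.

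Since $m+1\le2\ell$, we have $\mathbb P\{\zeta_s>A\ell\}\le2^\ell e^{-A\ell/4}$. So (E2) fails with probability at most $2^S(2^\ell e^{-A\ell/4})^{\kappa S/20}$, which is small enough for large $A$.

Call $s$ *good* if $\beta_s\ge\|\mathbf x^s_{\mathcal L}\|^2/(A\ell)$ and $\alpha_s\le10^{-4}\beta_s$. Call $t_s$ *suitable* if it is an integer power of $1.1$ with $\beta_s/t_s\in[3/4,5/4]$. Both notions depend only on $\boldsymbol\Gamma^s$, and each $s$ has at most six suitable values.

(E3) For every $8$-subset $\mathcal T$ of good indices and all suitable $(t_s)_{s\in\mathcal T}$, the expression (11) satisfies
$$\Phi_{\mathcal T}\ge\tfrac14\Psi_{\mathcal T}-\ell S^2,\qquad\Psi_{\mathcal T}:=\sum_{i\in\mathcal B}\Big(1+\sum_{s\in\mathcal T}x^s(i)^2/t_s\Big)^{-1}.$$

Condition on all $\boldsymbol\Gamma^s$, and fix $\mathcal T$ and the $t_s$. Apply Lemma 6 to each $i\in\mathcal B$ with $\mathbf a=(x^s(i)/\sqrt{t_s})_{s\in\mathcal T}$, taking the scaled errors of $\mathbf v$ and $\mathbf u$ as $\mathbf w$ and $\mathbf w'$. Independence over $i$ gives $\mathbb Ee^{-\Phi_{\mathcal T}/2}\le e^{-\Psi_{\mathcal T}/8}$. By Markov's inequality and a union bound, (E3) fails with probability at most $(6S)^8e^{-\ell S^2/2}$. This is small enough because $S\to\infty$.

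The total failure probability over all $\mathcal J$ at critical distances is at most $3\sum_\ell e^{-S\ell/\delta}=o(1)$. By Step 2 of the proof of Lemma 2, we may also assume that at most $\kappa S/20$ indices are irregular.

*Step 5: Counting votes.* For regular $s$, (E1), (17) and $|\mathcal B|\ge K/2$ give $\alpha_s=o(\rho)$. The inequality in (E2) gives $\beta_s\ge\rho/A$. Hence all but at most $\kappa S/10$ indices are good, and at most a fraction $0.8\kappa$ of the $8$-subsets contain an index that is not good.

For good $s$, (E1) and the triangle inequality give $\|\mathbf u^s-\mathbf v^s\|^2/(|\mathcal B|\beta_s)\in[0.97,1.04]$. The value $t_s$ chosen by the decoder is therefore suitable. By (E3), no subset of good indices votes for $\mathcal J$. This proves the first claim.

If $\mathcal L\notin\mathcal H_\ell$, at least a fraction $1.2\kappa$ of the subsets are rich and contain only good indices. When $i$ is small at a good index $s$, we have $x^s(i)^2/t_s\le5A/\theta$. For these subsets,
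$$\Psi_{\mathcal T}\ge\frac{\kappa\ell S^3}{1+40A/\theta}>8\ell S^2.$$
By (E3), they all vote for $\mathcal I$. This proves the second claim. ∎

## APPENDIX B
### PROOF OF LEMMAS 4 AND 5

***Proof of Lemma 4***: Fix a set $\mathcal B$ of size $K-\ell$, and let $\mathcal I=\mathcal B\cup\mathcal L$ with $\mathcal L$ uniform outside $\mathcal B$. Draw $\mathbf x^s_{\mathcal L}\sim\pi$ and $\mathbf x^s_{\mathcal B}\sim N(0,\tau\mathbf I)$ independently. Let $\tau\to\infty$ with all other parameters fixed. The signals are admissible with probability tending to one, so $p^*$ is at least the Bayes error minus $o(1)$.

With $\mathbf w=\mathbf F_{\mathcal L}\mathbf x_{\mathcal L}+\mathbf n$,
$$\mathbf y=\mathbf F_{\mathcal B}(\mathbf x_{\mathcal B}+\mathbf F_{\mathcal B}^+\mathbf w)+\mathbf Q(\mathbf F_{\mathcal B})\mathbf w.$$
A fixed shift changes $N(0,\tau\mathbf I)$ by $o(1)$ in total variation. By dominated convergence, deleting $\mathbf F_{\mathcal B}^+\mathbf w$ for every $s$ changes the joint law of $\mathcal L$ and the data by $o(1)$. The remaining data can be generated from the reduced problem and independent randomness. To do so, identify the range of $\mathbf Q(\mathbf F_{\mathcal B})$ with $\mathbb R^m$, and draw $\mathbf F_{\mathcal B}$, $\mathbf x_{\mathcal B}$ and the components of the other columns in the span of $\mathbf F_{\mathcal B}$ afresh. ∎

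***Proof of Lemma 5***: (a) Let every entry of $\mathbf x$ equal $\sqrt\rho$, and let $q=N(0,(1+\ell\rho)\mathbf I)$. Then
$$2\imath=m\log(1+\ell\rho)+\frac{\|\mathbf z\|^2}{1+\ell\rho}-\|\mathbf n\|^2.$$
Each of the last two terms is $\chi^2_m$, with mean $m$ and standard deviation $\sqrt{2m}$. Both claims follow.

(b) We use a log-determinant to account for the uncertainty in the coefficients, as Reeves and Gastpar [17] did for approximate reconstruction. Put $\tau=\rho/\theta^2$. Let the entries of $\mathbf x$ be i.i.d. $N(0,\tau)$, conditioned on $x(i)^2\ge\rho$. Each conditioning event has probability at least $1-\theta$. Thus the density of $\pi$ is at most $e^{2\theta\ell}$ times that of $N(0,\tau\mathbf I)$, and
$$\tau\le\mathbb Ex(i)^2\le\tau/(1-\theta),\qquad\mathbb Ex(i)^4\le6\tau^2.$$
It follows that $p(\mathbf z|\mathbf G)$ is at most $e^{2\theta\ell}$ times the $N(0,\boldsymbol\Sigma)$ density, where $\boldsymbol\Sigma=\mathbf I+\tau\mathbf G\mathbf G^T$.

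Let $w=1+\mathbb E\|\mathbf x\|^2$ and $q=N(0,w\mathbf I)$. Since $\det\boldsymbol\Sigma\ge\tau^\ell\det(\mathbf G^T\mathbf G)$,
$$2\imath\le4\theta\ell+\Big[\ell+r\log w+\ell\log\frac w{\ell\tau}\Big]+Y_1+Y_2+Y_3,$$
where
$$Y_1=\ell\log(\ell/e)-\log\det(\mathbf G^T\mathbf G),\qquad Y_2=\frac{\|\mathbf z\|^2}w-m,\qquad Y_3=m-\mathbf z^T\boldsymbol\Sigma^{-1}\mathbf z.$$
We have $w\le2\theta^{-2}(1+\ell\rho)$, and $\ell\rho\ge1$ gives $w/(\ell\tau)\le1+3\theta$. The bracket is therefore at most $D_\ell+3\theta\ell+r\log(2/\theta^2)$.

For $Y_1$, recall that $\log\chi^2_k$ has mean $\psi(k/2)+\log2\ge\log(k-1)$ and variance $\psi'(k/2)\le2$ for $k\ge2$, where $\psi$ is the digamma function. By the Wishart determinant formula, $\log\det(\mathbf G^T\mathbf G)$ has mean at least $\log\ell!\ge\ell\log(\ell/e)$ and variance at most $2\ell$. Hence $\mathbb E(Y_1)_+\le\sqrt{2\ell}$.

For $Y_2$, note that $\|\mathbf z\|^2$ is $1+\|\mathbf x\|^2$ times an independent $\chi^2_m$ variable. Hence $\mathbb E|Y_2|\le\sqrt{2m}+m\sqrt{6/\ell}$.

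For $Y_3$, the density bound gives, for $\lambda>0$,
$$\mathbb Ee^{\lambda Y_3}\le e^{2\theta\ell}\,\mathbb Ee^{\lambda(m-\chi^2_m)}\le e^{2\theta\ell+\lambda^2m}.$$
By Jensen's inequality, $\lambda\mathbb E(Y_3)_+\le1+2\theta\ell+\lambda^2m$. Optimizing $\lambda$ gives $\mathbb E(Y_3)_+\le2\sqrt m+3\sqrt\theta\,m$.

Adding these bounds, with $m=r+\ell$ and $r\ge1$, proves (b).

(c) Let $x=\pm\sqrt\rho$ with equal probabilities, and let $q=N(0,\mathbf I)$. Here $\mathbf G$ is a single column $\mathbf g\in\mathbb R^{r+1}$, and $\int p(\mathbf z|\mathbf g)^2/q(\mathbf z)\,d\mathbf z=\cosh(\rho\|\mathbf g\|^2)$. By Jensen's inequality,
$$\mathbb E\,\imath\le\mathbb E\log\cosh(\rho\|\mathbf g\|^2)\le\tfrac12\rho^2(r+1)(r+3)\le4r^2\rho^2.\qquad∎$$

## REFERENCES

[1] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

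[3] M. Akçakaya and V. Tarokh, "Shannon-theoretic limits on noisy compressive sampling," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," arXiv:0806.0604.

[5] K. Rahnama Rad, "Sharp sufficient conditions on exact sparsity pattern recovery," arXiv:0910.0456.

[6] Y. Jin, Y.-H. Kim and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888.

[7] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] G. Tang and A. Nehorai, "Performance analysis for sparse support recovery," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] Y. Jin and B. D. Rao, "Support recovery of sparse signals in the presence of multiple measurement vectors," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

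[10] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[11] G. Reeves and M. Gastpar, "On the role of diversity in sparsity estimation," arXiv:1107.5730.

[12] S. Park, N. Y. Yu and H.-N. Lee, "An information theoretic study for noisy compressed sensing with joint sparsity model-2," arXiv:1604.00742. See also "An information-theoretic study for joint sparsity pattern recovery with different sensing matrices," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[13] L. Ramesh, C. R. Murthy and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.

[14] L. Ramesh, C. R. Murthy and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235.

[15] M. Gao, W. M. Tai and B. Aragam, "Optimal neighbourhood selection in structural equation models," arXiv preprint, 2023.

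[16] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[17] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[18] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[19] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, 2003.

[20] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[21] J. M. Dickey, "Matricvariate generalizations of the multivariate t distribution and the inverted multivariate t distribution," *Ann. Math. Statist.*, vol. 38, 1967.
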